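\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Missing Monomials in Likelihoods \\ for Mixtures of Independence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The marginal likelihood for a mixture of two independent distributions is a sum over the lattice points of a zonotope. Lin, Sturmfels and Xu conjectured that, for positive counts, every lattice point contributes a monomial. An example of Liu shows that this can fail. We prove the conjecture for tables of format $m\times m'\times 3$ and $m\times m'\times2\times2$. Among tables with two sides of length at least $21$, it holds only for these formats and their subformats. For positive counts, the proportion of missing monomials tends to zero along every sequence of distinct Segre-Veronese models, uniformly in the data. For tables with a fixed number $k\ge3$ of sides, all of length $r\ge40$, and with counts at least $u$, the worst proportion has exact order $r^{2-k}/u$.
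\end{abstract}

\section{Introduction}

The cost of integrating a likelihood function term by term is governed by the number of its monomials. For a mixture of two independent distributions, Lin, Sturmfels and Xu \cite{LSX} bound this number above by the number of lattice points in the Newton polytope, which is a zonotope. They also give a lower bound \cite[Theorem 3.5]{LSX}, which is less than half of the upper bound in their coin toss example. They conjecture that the upper bound is exact for all Segre-Veronese models whenever all counts are positive \cite[Remark 3.6]{LSX}. Our purpose is to find out how much of this proposed improvement is true. We call a lattice point of the zonotope a {\em hole} if its monomial is missing from the likelihood function.

We begin with a table of format $21\times21\times4$. Let $X$ consist of the $21$ integers in $[0,360]$ that are divisible by $72$, $45$ or $40$. Index the cells by
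\begin{equation}\label{firstexample}
(x,y,z)\,\in\, X\times X\times\{0,72,45,40\},\qquad\hbox{with weight}\quad x-y+z .
\end{equation}
The cells of weight zero span a facet of the zonotope. The weights generate $\Z$, but no cell has weight $1$ or $-1$. As a result, the entire layer of lattice points next to that facet consists of holes, however large the counts may be. If one of the four values of $z$ is removed, the situation changes completely. We shall see that no table of format $m\times m'\times 3$ with positive counts has a hole.

For a table with all counts equal to one, the monomials are the degree sequences of partite hypergraphs, and the closest earlier work is in that language. Two-way tables have no holes, by the Gale-Ryser theorem \cite{Ry}. In answering a question of Klivans and Reiner \cite{KR}, Liu \cite[Theorem 3.2]{Liu} found holes on the boundary of the zonotope for all formats containing $5\times6\times6$. Although he does not discuss the conjecture of \cite{LSX}, his example already refutes it. Lemmens \cite{Lem} studied sums of a fixed number of distinct lattice points of one polytope. They fill their convex hull in dimension two, with explicit exceptions, and need not do so in dimension three.

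We obtain three results. The first locates the boundary of the conjecture for models with two large variables, each having its own distribution: it holds exactly when the other variables have at most two free parameters in total. The second says that the conjecture is asymptotically true without any restriction on the shape of the model. For each $\delta>0$, only finitely many models admit positive data for which the proportion of holes exceeds $\delta$. The third is a lower bound that limits this convergence. For $r\times r\times r$ tables, for instance, the worst proportion of holes over all positive data has order exactly $1/r$ as $r\to\infty$.

Section 2 fixes notation and contains the precise statements. In Section 3 we prove the positive cases of the conjecture, using chords of plane curves. Section 4 constructs holes and proves the lower bound. The upper bounds are in Section 5, and Section 6 returns to marginal likelihoods.

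\section{Independence Models and their Holes}

We follow the notation of \cite{LSX}. A {\em model} has $k$ groups of random variables. Group $i$ consists of $s_i\ge1$ identically distributed variables with states $0,1,\ldots,t_i$, where $t_i\geq1$. A variable is {\em single} if it forms a group by itself. If all variables are single, then the model is a {\em table} with side lengths $t_i+1$. Put
$$ a=\sum_i s_i,\qquad D=\sum_i t_i,\qquad n=\prod_i(t_i+1)^{s_i}. $$
A {\em cell} $v$ is one of the $n$ joint states. Its vector $a_v$ records, for each $i$ and $j$, how many variables of group $i$ are in state $j$. These vectors are the columns of a matrix $A$, and they generate a lattice $\LL$ of rank $D+1$. Each $a_v$ has coordinate sum $a$, so the {\em size} $\sum_v x_v$ of a vector $Ax$ is well defined. The $D$ {\em basic moves} $e^{(i)}_j-e^{(i)}_0$ form a basis for the vectors of size zero in $\LL$.

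For data $U\in\N^n$, the likelihood function of the mixture is proportional to $\prod_v(\sigma_0\theta^{a_v}+\sigma_1\rho^{a_v})^{U_v}$. A monomial in it is determined by the exponent of $\theta$. The set of these exponents and its convex hull are
$$ M_A(U)=\{Ax: x\in\Z^n,\ 0\le x\le U\},\quad Z_A(U)=\{Ax: x\in\R^n,\ 0\le x\le U\}. $$
We write $Z^\LL_A(U)=Z_A(U)\cap\LL$. The proportion of holes is
$$ \eta_A(U)\,\,=\,\,1-\frac{\#M_A(U)}{\#Z_A^\LL(U)} . $$
The data are {\em positive} if $U\ge\one=(1,\ldots,1)$. The conjecture asserts that $\eta_A(U)=0$ for positive $U$. Here are our results.

\begin{thm}\label{thm:threshold}
Consider a model with two distinguished single variables. Let $D_0$ be the sum of the $t_i$ over all other groups, and let $s=\max_i s_i$.
\begin{enumerate}
\item[(1)] If $D_0\le2$, then $M_A(U)=Z_A^\LL(U)$ for every positive $U$.
\item[(2)] If $D_0\ge3$ and both distinguished variables have at least $24s+14$ states, then $Z_A(U)$ has a hole for every positive $U$. If all $U_v\ge2$, then it has a hole in its relative interior. For $s=1$, it suffices to have $21$ states.
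\end{enumerate}
\end{thm}

Thus, for a table with two sides $m,m'\ge21$, the conjecture holds precisely in the formats $m\times m'$, $\,m\times m'\times2$, $\,m\times m'\times3\,$ and $\,m\times m'\times2\times2$.

\begin{thm}\label{thm:uniform}
For every $\delta>0$, there are only finitely many models such that $\eta_A(U)>\delta$ for some positive $U$.
\end{thm}

\begin{thm}\label{thm:rate}
There is an absolute constant $c>0$ with the following property. For every table with $k\ge3$ side lengths $r_1\ge\cdots\ge r_k$, where $r_3\ge40$, and every integer $u\ge1$,
$$ c\,\frac{r_3^2}{un}\,\,\le\,\,\sup_{U\ge u\one}\eta_A(U)\,\,\le\,\,8k^3\,\frac{r_1r_2}{un}. $$
\end{thm}

For fixed $k$, the two bounds have the same order whenever the three longest sides are comparable.

We collect some tools. A set $S$ of cells is {\em independent} if the family $(a_v)_{v\in S}$ is linearly independent. Write $U^S=\prod_{v\in S}U_v$ and ${\rm index}(S)=[\R S\cap\LL:\Z S]$. Stanley's formula \cite[Theorem 2.2]{St} states that, for all $U\in\N^n$,
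\begin{equation}\label{stanley}
\#Z_A^\LL(U)\,\,=\sum_{S\ {\rm independent}}{\rm index}(S)\cdot U^S .
\end{equation}
It is valid for any finite list of vectors in any lattice.

If $U$ is positive and $0\le x\le U$, then the coordinatewise minimum $f=\min(\lfloor x\rfloor,U-\one)$ satisfies
\begin{equation}\label{reduction}
0\le x-f\le\one\qquad\hbox{and}\qquad Af+M_A(\one)\subseteq M_A(U).
\end{equation}
In particular, a model with no holes for $U=\one$ has none for any positive $U$. The next lemma is the exchange step familiar from the Gale-Ryser theorem.

\begin{lemma}\label{lem:level}
Let $j$ and $l$ be coordinates belonging to the same group. If $b\in M_A(\one)$ and $b_j>b_l$, then $b-e_j+e_l\in M_A(\one)$.
\end{lemma}

\begin{proof}
Let $B$ be a set of cells whose vectors sum to $b$. Partition all cells into strings, according to the line in direction $e_j-e_l$ that contains $a_v$. The numbers $(a_v)_j-(a_v)_l$ sum to zero over each string, since swapping the two states preserves the string. Suppose no $v\in B$ can be exchanged for a cell outside $B$ with vector $a_v-e_j+e_l$. Then, in each string, $B$ consists of cells with the smallest values of $(a_v)_j-(a_v)_l$. This gives $b_j-b_l\le0$, a contradiction.
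\end{proof}

Suppose finally that two variables are distinguished, and that they are either both single or together form one group. We then regard their states as the {\em vertices} of a multigraph, which is bipartite in the first case, and the cells as its {\em edges}. The coordinates for state $0$ in the other groups are redundant. Deleting them gives
\begin{equation}\label{edges}
a_v=(e_i+e_j,\,p),\qquad p\in\N^{D_0},
\end{equation}
where $i,j$ are the ends of $v$. We call $p$ the {\em color} of $v$. The origin and all unit vectors occur as colors.

\section{Chords of a Plane Curve}

In this section we prove Theorem \ref{thm:threshold}(1). The main point is that an alternating cycle with colors in the plane can be cut by one new edge, so as to retain any prescribed fraction of its total color. The first half of the following proof is a crossing argument of the kind used in Hopf's work on chords \cite{Ho}.

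\begin{lemma}\label{lem:chord}
Let $P\subset\R^2$ be convex and let $p_1,\ldots,p_{2m}\in P$, with indices read modulo $2m$. Put $\epsilon_l=(-1)^{l+1}$ and suppose $T=\sum_{l=1}^{2m}\epsilon_lp_l\neq0$. For every $0<\vartheta<1$ there are a point $q\in P$ and an interval $I$ of integers, of odd cardinality less than $2m$, such that
$$ \sum_{l\in I}\epsilon_lp_l\,-\,\epsilon q\,\,=\,\,\vartheta T. $$
Here $\epsilon$ is the common value of $\epsilon_l$ at the two ends of $I$.
\end{lemma}

\begin{proof}
The statement is invariant under translating $P$, so assume $0\in P$. Let $\Gamma:\R\to\R^2$ be a continuous curve that is linear on each $[l-1,l]$, with increment $\epsilon_lp_l$. Then $\Gamma(t+2m)=\Gamma(t)+T$. We claim that
\begin{equation}\label{chord}
\Gamma(\tau)-\Gamma(\sigma)=\vartheta T\qquad\hbox{for some }\ \sigma<\tau<\sigma+2m .
\end{equation}
Draw $T$ horizontally, pointing right. If $\Gamma$ has constant height, use the intermediate value theorem. Otherwise let the height be maximal at $t_0$ and minimal at $t_1\in(t_0,t_0+2m)$. The arcs $\Gamma([t_0,t_1])+\vartheta T$ and $\Gamma([t_1,t_0+2m])$ lie in the same horizontal strip and join its two boundary lines. The first ends to the left of the second on the top line, and to the right of it on the bottom line. Hence they meet. Since $\vartheta T\ne0,T$, this proves (\ref{chord}).

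Let $\sigma\in[i-1,i)$ and $\tau\in[j-1,j)$. If $i=j$, take $I=\{i\}$ and $q=(1-\tau+\sigma)p_i$. Otherwise put $\lambda=i-\sigma$ and $\mu=\tau-j+1$, so that
$$ \vartheta T\,=\,\lambda\epsilon_ip_i+\sum_{i<l<j}\epsilon_lp_l+\mu\epsilon_jp_j . $$
The desired identity holds with the following choices.
\begin{center}
\begin{tabular}{llll}
\hline
$j-i$ & Condition & $I$ & $q$\\
\hline
even & $\lambda+\mu\le1$ & $[i+1,j-1]$ & $\lambda p_i+\mu p_j$\\
even & $\lambda+\mu>1$ & $[i,j]$ & $(1-\lambda)p_i+(1-\mu)p_j$\\
odd & $\mu\le\lambda$ & $[i,j-1]$ & $(1-\lambda)p_i+\mu p_j$\\
odd & $\mu>\lambda$ & $[i+1,j]$ & $\lambda p_i+(1-\mu)p_j$\\
\hline
\end{tabular}
\end{center}
In each case $q$ is a convex combination of $0,p_i,p_j$. The bound $\#I<2m$ follows from $j-i-1+\lambda+\mu=\tau-\sigma<2m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(1)]
By (\ref{reduction}) we may take $U=\one$. If $D_0=0$, then $A$ is totally unimodular and there are no holes. Otherwise the colors in (\ref{edges}) are the lattice points of a segment $\{0\}\times[0,s']$, a rectangle $[0,s']\times[0,s'']$, or a triangle ${\rm conv}\{(0,0),(s',0),(0,s')\}$. Call this set $P$. In each case,
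\begin{equation}\label{sections}
\hbox{the vertical sections of $P$ over integers have integer endpoints.}
\end{equation}
Write $\pi(x)=(\pi_1(x),\pi_2(x))$ for the color part of $Ax$. Fix $b\in Z_A^\LL(\one)$, with color part $(\alpha,\beta)$. Let $Q$ be the set of $x\in[0,1]^n$ for which $Ax$ has the same vertex coordinates as $b$. The graph is bipartite, so $Q$ is an integral polytope. Put
$$ \beta_0\,=\,\min\{\pi_2(x):x\in Q,\ \pi_1(x)=\alpha\}. $$
It suffices to find an integer point of $Q$ with color $(\alpha,\lceil\beta_0\rceil)$. Indeed, $\beta$ counts one state in some group. After swapping that state with state $0$ if necessary, we may assume from the outset that $\beta$ is at most the count of state $0$ in $b$. Lemma \ref{lem:level} then raises the last coordinate from $\lceil\beta_0\rceil$ to $\beta$.

By linear programming duality, there are a linear form $w(p)=\lambda p_1+p_2$ and numbers $\nu_i$ at the vertices with the following property. Define
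$$ \kappa(i,j,p)\,=\,w(p)-\nu_i-\nu_j ,$$
and let $F$ be the face of $Q$ on which $x_v=0$ when $\kappa(v)>0$ and $x_v=1$ when $\kappa(v)<0$. Then $F$ contains a point with color $(\alpha,\beta_0)$. Note that $w\circ\pi$ is constant on $F$.

Choose integer points $y,y'\in F$ with $\pi_1(y)\le\alpha\le\pi_1(y')$. Among all such pairs, minimize first the Hamming distance and then $\pi_1(y')-\pi_1(y)$. If one inequality is an equality, we are done, so assume that both are strict. The difference $y'-y$ decomposes into edge-disjoint simple alternating cycles, where two parallel edges count as a cycle. There is only one of these. Otherwise, adding one cycle to $y$ would give a point of $F$ closer to both $y$ and $y'$, and it could replace one of them.

Let $p_1,\ldots,p_{2m}$ be the colors along the cycle, numbered so that $y'-y$ equals $\epsilon_l$ on the $l$th edge. With $T=\pi(y')-\pi(y)$ we have $w(T)=0$ and
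$$ (\alpha,\beta_0)=\pi(y)+\vartheta T\qquad\hbox{for some }0<\vartheta<1. $$
Take $I,\epsilon,q$ from Lemma \ref{lem:chord}. The edges in $I$ form a path whose ends $i,j$ lie on opposite sides of the graph. Since $\kappa$ vanishes on the cycle, its alternating sum along this path gives $\kappa(i,j,q)=0$.

Put $h=\lceil\beta_0\rceil-\beta_0$ and $q'=q-\epsilon\cdot(0,h)$. Then
$$ \sum_{l\in I}\epsilon_lp_l-\epsilon q'\,=\,(\alpha,\lceil\beta_0\rceil)-\pi(y), $$
so $q'$ is a lattice point. It lies in $P$ by (\ref{sections}), because $0\le h<1$. Let $v$ be an edge joining $i$ and $j$ with color $q'$, and let $z$ be the restriction of $y'-y$ to the path. The integer vector
$$ y^*\,=\,y+z-\epsilon e_v $$
has the required vertex coordinates and color. It remains to show that $0\le y^*\le\one$.

We have $\kappa(v)=-\epsilon h$. If $h>0$, then $v$ is not on the cycle, and the definition of $F$ gives $y_v=1$ for $\epsilon=1$ and $y_v=0$ for $\epsilon=-1$. This is what we need.

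Suppose $h=0$. Again $v$ is not on the cycle. If it were, it would be the whole path or the whole complement of the path, and $\vartheta T$ would be $0$ or $T$. If $y_v-\epsilon\notin\{0,1\}$, then $y_v+\epsilon\in\{0,1\}$, so $y''=y'-z+\epsilon e_v$ is an integer point of $F$. Its Hamming distance to each of $y,y'$ is at most $2m$. Its color $\pi(y')-\vartheta T$ lies strictly between theirs. Replacing one of $y,y'$ by $y''$ contradicts our choice of the pair.
\end{proof}

\section{Empty Layers}

Like Liu \cite{Liu}, we look for holes by assigning weights to the states. His holes lie on the face selected by the weights, while ours lie one step away from it.

\begin{lemma}\label{lem:layer}
Let $w:\LL\to\Z$ be a surjective homomorphism with $w(a_v)\ne\pm1$ for all $v$. Let $U$ be positive and let $w_{\min}$ be the minimum of $w$ on $Z_A(U)$. Every $b\in Z_A^\LL(U)$ with $w(b)=w_{\min}+1$ is a hole. If the $a_v$ of weight zero span the real kernel of $w$, then such a point $b$ exists, and it can be taken in the relative interior when all $U_v\ge2$.
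\end{lemma}

\begin{proof}
For integers $0\le x_v\le U_v$, the number $w(Ax)-w_{\min}$ is a nonnegative integer combination of the $|w(a_v)|$. Hence it is not $1$.

For existence, put $x_v=U_v$ if $w(a_v)<0$ and $x_v=0$ otherwise. Then move one coordinate with $w(a_v)\ne0$ into $(0,U_v)$, by the amount $1/|w(a_v)|$. Now $w(Ax)=w_{\min}+1$. Choose any $b\in\LL$ of this weight. Then $b-Ax$ is a real combination of columns of weight zero. Changing $b$ by integer multiples of these columns, we bring all coefficients into $(0,1]$. Thus $b\in Z_A(U)$. If all $U_v\ge2$, then the columns whose coefficients lie strictly between $0$ and $U_v$ span $\R\LL$, so $b$ is an interior point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(2)]
We choose pairwise coprime integers $q_1,q_2,q_3$ such that the numbers $\omega_l=q_1q_2q_3/q_l$ satisfy
\begin{equation}\label{congruence}
j\,\omega_l\not\equiv\pm1 \pmod{q_l}\qquad\hbox{for }0\le j\le s\hbox{ and }l=1,2,3.
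\end{equation}
The triple $(8s+3,8s+5,8s+7)$ works, because the residues of the $\omega_l$ are $8,-4,8$. For $s=1$ we use $(5,8,9)$, where $\omega=(72,45,40)$ has residues $2,5,4$. Let $X$ be the union of the three progressions $\{0,\omega_l,2\omega_l,\ldots,q_l\omega_l\}$. They share only their endpoints, so $\#X=q_1+q_2+q_3-1$. This equals $24s+14$ or $21$.

Label the states of each distinguished variable by $X$, giving surplus states the label $0$. For an edge with labels $x,y$ and color $p$, set
$$ w(x,y,p)\,=\,x-y+\omega_1p_1+\omega_2p_2+\omega_3p_3 . $$
This defines a surjection $\LL\to\Z$, since $\gcd(\omega_1,\omega_2,\omega_3)=1$. Two of the progressions contain $x$ and $y$. If $l$ indexes the third, then $q_l$ divides $x$ and $y$, so $w\equiv\omega_lp_l \pmod{q_l}$. By (\ref{congruence}), no cell has weight $\pm1$.

Now suppose a linear form $f(x)-g(y)+\sum_lc_lp_l$ vanishes on the cells of weight zero. The cells $(x,x,0)$ show that $f$ and $g$ depend only on the labels and that $f=g$. The cells $(0,0,e_l)$ show that $c_l=0$ for $l>3$. The cells $(j\omega_l,(j+1)\omega_l,e_l)$ show that $f$ has constant increment $c_l$ along the $l$th progression. The common endpoints give $q_1c_1=q_2c_2=q_3c_3$. So the form is a multiple of $w$, and Lemma \ref{lem:layer} applies.
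\end{proof}

The case $s=1$ contains example (\ref{firstexample}). To get many holes, we put many copies of that example in one table, and choose data for which all their empty layers are large at once.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
Put $r=r_3$ and $g=\lfloor r/40\rfloor$. For each $h=1,\ldots,g$, set aside $20$, $20$ and $3$ states of the first three variables as {\em private} to $h$, and give them the nonzero labels in (\ref{firstexample}). The private states for different $h$ are distinct. The other states of these variables, at least half in each, are {\em neutral}. Let $w_h$ be the weight (\ref{firstexample}), computed with label $0$ on all states not private to $h$. It never takes the values $\pm1$ on a cell, and $\Phi=(w_1,\ldots,w_g):\LL\to\Z^g$ is surjective.

Let $H$ be the set of cells with $\Phi(a_v)=0$. Their vectors span the real kernel of $\Phi$. To see this, let a linear form $\sum_if_i(v_i)$ vanish on $H$. The cells whose first three states are neutral show that $f_i$ is constant on the neutral states for $i\le3$, and on all states for $i>3$. We normalize these constants to zero. By the previous proof, the form agrees with a multiple of $w_h$ on the states private to $h$. So it is a combination of the $w_h$.

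Take $U_v=\tau$ on $H$ and $U_v=u$ elsewhere. The zonotope $Y=\Phi(Z_A(U))\subset\R^g$ does not depend on $\tau$. The fiber of $Z_A(U)$ over a lattice point of $Y$ contains a translate of $\tau\sum_{v\in H}[0,a_v]$ and lies within bounded distance of it. As $\tau\to\infty$, all these fibers therefore contain asymptotically the same number of points of $\LL$. Let $E_h$ be the set of lattice points of $Y$ whose $h$th coordinate exceeds its minimum on $Y$ by one. Writing $\#$ for the number of lattice points, Lemma \ref{lem:layer} gives
\begin{equation}\label{union}
\sup_{U\ge u\one}\eta_A(U)\,\ge\,\frac{\#(E_1\cup\cdots\cup E_g)}{\#Y}.
\end{equation}

Put $W=un/r$, which is an integer. At most $43n/r$ cells have $w_h\ne0$, and $|w_h|\le432$ on cells. So the $h$th coordinate takes $O(W)$ integer values on $Y$. On the other hand, at least $3n/(4r)$ cells have neutral first and second states and a third state private to $h$. Each is sent by $\Phi$ to $40e_h$, $45e_h$ or $72e_h$. Hence the cube $[0,W]^g$ is a Minkowski summand of $Y$.

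Let $Y_h$ be the summand of $Y$ generated by the cells that use no state private to $h$. A lattice translate of $Y_h$ lies in the face of $Y$ minimizing the $h$th coordinate. Adding $e_h$ keeps it inside $Y$, so $\#E_h\ge\#Y_h$. Let $Y_h'$ be the projection of $Y$ along $e_h$. In this projection the states private to $h$ behave like neutral states. So $Y_h'$ has the same generators as $Y_h$, with multiplicities larger by a factor of at most $(1+40/r)^3$. Stanley's polynomial (\ref{stanley}) for these generators has nonnegative coefficients and degree less than $g$. Therefore
$$ \#Y_h'\,\le\,(1+40/r)^{3g}\,\#Y_h\,\le\,e^3\,\#Y_h . $$
Since $\#Y=O(W)\cdot\#Y_h'$, we obtain $\#E_h/\#Y\ge c_1/W$ for an absolute constant $c_1>0$.

For $h\ne h'$, each point of $E_h\cap E_{h'}$ lies in a square in $Y$ with side $W$ and directions $e_h,e_{h'}$. That square contains at least $W^2$ lattice points. Distinct points of $E_h\cap E_{h'}$ differ in some other coordinate, so their squares are disjoint. Thus $\#(E_h\cap E_{h'})/\#Y\le W^{-2}$.

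Let $\Sigma=\sum_h\#E_h/\#Y\ge c_1g/W$, and note that $g/W\le1$. By the Cauchy-Schwarz inequality, the right side of (\ref{union}) is at least
$$ \frac{\Sigma^2}{\Sigma+(g/W)^2}\,\ge\,\frac{c_1^2}{c_1+1}\cdot\frac gW\,\ge\,\frac{c_1^2}{80(c_1+1)}\cdot\frac{r^2}{un}. \qedhere$$
\end{proof}

\section{Rounding with a Reserve}

We now bound the number of holes from above. The plan is to hold a few observations in reserve, round a fractional solution for the others, and use the reserve to correct the error. This is a familiar strategy for subset sums; compare \cite[\S 4]{CFP}. Our task is to choose a reserve that costs few lattice points for arbitrary positive $U$. Three different choices are needed, depending on the shape of the model.

\subsection{A General Bound}

We use the following variant of the theorem of Beck and Fiala \cite{BF}.

\begin{lemma}\label{lem:round}
Partition the cells into blocks, and let $x\in\R^n$ have an integer sum on each block. There is an integer vector $y$ with $\lfloor x\rfloor\le y\le\lceil x\rceil$, with the same block sums, and with $\|Ay-Ax\|_\infty\le2a$.
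\end{lemma}

\begin{proof}
Suppose $f>0$ entries of $x$ are not integers. Call a row of $A$ heavy if its entries in these $f$ columns sum to more than $2a$. Fewer than $f/2$ rows are heavy, and at most $f/2$ blocks contain a non-integer entry. So we can move the $f$ entries along a line, preserving all block sums and the values of all heavy rows, until one entry becomes an integer. Repeat. After a row ceases to be heavy, its value changes by at most $2a$.
\end{proof}

\begin{prop}\label{prop:general}
Let $D'=D-t_1$ if $s_1=1$, and $D'=D$ otherwise. If $U\ge u\one$ for an integer $u\geq1$, then $\eta_A(U)\le 8aD'(D+1)/(un)$.
\end{prop}

\begin{proof}
We may assume that the bound is less than $1$. Discard the basic moves of the first group if $s_1=1$, so that $D'$ basic moves remain. Take $u$ copies of each cell. For each remaining move $e^{(i)}_j-e^{(i)}_0$, choose $4a$ pairs of copies which differ only in the first variable of group $i$, where they take the values $j$ and $0$. There are $un/(t_i+1)>8aD'$ disjoint candidate pairs for each move. So we can choose greedily, keeping all $8aD'$ copies distinct. Let $V_v\le u$ count the chosen copies of $v$.

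Select one member of each pair, using the value $j$ in half of the pairs for each move, and let $b_0$ be the sum of their vectors. By changing the selection we can add to $b_0$ any integer combination of the $D'$ moves with coefficients in $[-2a,2a]$. Apply Lemma \ref{lem:round}, with one block for each state of the first variable if $s_1=1$, and with a single block otherwise. It shows that every point of $Z_A^\LL(U-V)$ differs from a point of $M_A(U-V)$ by such a combination. Hence
$$ \#M_A(U)\,\ge\,\#Z_A^\LL(U-V). $$

Now apply independent uniform permutations to the states of each of the $a$ variables, and replace $V$ by its image. The inequality remains valid, since only the state playing the role of $0$ in each group changes. Each $V_v$ has expectation $8aD'/n$. For independent $S$ we have $\#S\le D+1$ and $(U-V)^S\ge U^S(1-\sum_{v\in S}V_v/u)$. Taking expectations in (\ref{stanley}) completes the proof.
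\end{proof}

For tables we have $a=k$, $\,D'\le kr_2$ and $D+1\le kr_1$. This gives the upper bound in Theorem \ref{thm:rate}, which is now proved.

\subsection{One Large Variable}

Proposition \ref{prop:general} gives no decay when only one or two variables grow. In the first case, whole slices can serve as the reserve.

\begin{prop}\label{prop:one}
Fix a model, and add a single variable with $r$ states. Then $\eta_A(U)\to0$ as $r\to\infty$, uniformly over positive $U$.
\end{prop}

\begin{proof}
Let the fixed model have $D_0\ge1$ basic moves. The $j$th {\em slice} consists of the cells where the new variable is in state $j$. Let $N_j\ge2$ be its total count. An independent set meets at most $D_0$ slices more than once, because differences within distinct slices are independent vectors in the span of those $D_0$ moves.

Fix $K$. For a set $J$ of $2D_0K$ slices, let $U'$ be obtained from $U$ by setting the counts in $J$ to zero. Deleting from $S$ a cell that is alone in its slice affects neither independence nor the index. So the sets $S$ that meet each slice of $J$ at most once contribute $\#Z_A^\LL(U')\prod_{j\in J}(1+N_j)$ to (\ref{stanley}). Averaging over $J$, we find a choice for which
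\begin{equation}\label{slices}
\#Z_A^\LL(U')\prod_{j\in J}(1+N_j)\,\ge\,(1-2D_0^2K/r)\,\#Z_A^\LL(U).
\end{equation}

Assign each of the $2D_0$ signed basic moves to $K$ slices of $J$. In each slice $j\in J$, fix cells $v,v'$ such that $a_{v'}-a_v$ is the assigned move. For each $\gamma\in\{0,\ldots,N_j\}$, choose an integer vector $0\le y^{j,\gamma}\le U$ supported on the slice, with sum $\gamma$. When $0<\gamma<N_j$, we require that $y^{j,\gamma}_v>0$ and $y^{j,\gamma}_{v'}<U_{v'}$, which is possible since $U$ is positive. The assigned move is then available in this slice.

The map $(b,(\gamma_j)_{j\in J})\mapsto b+\sum_jAy^{j,\gamma_j}$, for $b\in Z_A^\LL(U')$, is injective. By Lemma \ref{lem:round}, with the slices as blocks, its value lies in $M_A(U)$ whenever every signed move is available at least $2a$ times. If the $\gamma_j$ are independent and uniform, then each slice makes its move available with probability at least $1/3$. With (\ref{slices}) this gives
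$$ \eta_A(U)\,\le\,2D_0^2K/r+2D_0\cdot{\rm Prob}\bigl({\rm Binomial}(K,1/3)<2a\bigr). $$
Let $r\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Two Large Variables}

Here a reserve that can correct every vertex coordinate is too expensive. We shall instead confine the errors to a small random set of vertices. This requires a refinement of (\ref{stanley}) which comes from the standard tilings of zonotopes \cite{Sh}. A {\em pattern} is a vector $\xi\in[0,1)^n$ with independent support and with $A\xi\in\LL$.

\begin{lemma}\label{lem:pattern}
For every $U\in\N^n$, the set $Z_A^\LL(U)$ can be partitioned into classes indexed by the patterns. The class of $\xi$ has $\sum_SU^S$ elements, where $S$ runs over the independent sets containing ${\rm supp}(\xi)$. Each element equals $Ax$ for some $0\le x\le U$ with fractional part $\xi$.
\end{lemma}

\begin{proof}
Let $g_1,\ldots,g_N$ list $U_v$ copies of each $a_v$. For generic $h\in\R^N$, a family of hyperplanes $H_i=\{w:w(g_i)=h_i\}$ has a common point exactly when the corresponding $g_i$ are independent. Given $b\in Z_A(U)$, minimize $h\cdot x$ over $x\in[0,1]^N$ with $\sum x_ig_i=b$. By duality, $x$ is a minimizer if and only if there is a $w$ such that $x_i=1$ whenever $w(g_i)>h_i$ and $x_i=0$ whenever $w(g_i)<h_i$. The remaining $g_i$ are independent. So the minimizer is unique, and we may perturb $w$ until it lies on $H_i$ exactly for those $i$ with $0<x_i<1$.

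Consequently, the minimizers with a given fractional part, supported on an independent set $I$, correspond to the regions that the other hyperplanes cut out of $\bigcap_{i\in I}H_i$. All intersections are transversal, so the number of regions equals the number of nonempty intersections \cite{Za}. This is the number of independent sets containing $I$. Summing over the choices of copies gives the result.
\end{proof}

\begin{prop}\label{prop:two}
Fix a model, possibly empty. Add either two single variables with $r$ and $r'\ge r$ states, or one group of two variables with $r$ states. Then $\eta_A(U)\to0$ as $r\to\infty$, uniformly over $r'$ and over positive $U$.
\end{prop}

\begin{proof}
We use the notation (\ref{edges}) and speak of the bipartite and the symmetric case. In the latter, put $r'=r$. The $r$ states of the first new variable are called {\em rows}, so every edge meets a row. Loops count twice in degrees. Implied constants depend only on the fixed model, and $r$ is large. Put
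$$ m=\lceil r/\log r\rceil,\qquad \ell=\lceil\log^3r\rceil,\qquad \Delta=2D_0+3 . $$

\noindent{\em Step 1: the reserve.} Let $R$ be a set of $m$ rows. Call $\zeta\in\LL$ {\em small} if its vertex coordinates vanish outside $R$ and have absolute value at most $\Delta$, and its size and color coordinates have absolute value at most $r^{2/3}$. We construct a set $V$ of $O(m)$ non-loop edges and a vector $y^0\in\{0,1\}^V$ such that
\begin{equation}\label{reserve}
Ay^0+\zeta\,\in\,A\cdot\{0,1\}^V\qquad\hbox{for every small }\zeta .
\end{equation}
In the bipartite case a small vector has size zero. In the symmetric case, take $2\lceil r^{2/3}\rceil$ disjoint edges of color $0$ inside $R$, and let $y^0$ select half of them. These correct the size, while changing each vertex coordinate by at most one. Next fix $i_0\in R$. For every other $i\in R$ take $2(\Delta+1)$ pairs of edges with difference $(e_i-e_{i_0},0)$. For each $l\le D_0$ take $2\lceil r^{2/3}\rceil$ pairs with difference $(0,e_l)$. Let $y^0$ select one edge from each pair, half in each direction for each difference. Since $m=o(r)$, all edges can be chosen distinct. This proves (\ref{reserve}).

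Now permute the vertices uniformly at random, separately on the two sides in the bipartite case. Then $R$ is a uniform set of $m$ rows, and each edge lies in $V$ with probability $O(m/(rr'))$. An independent set has $O(r')$ edges, so it meets $V$ with probability $O(m/r)=o(1)$.

\smallskip
\noindent{\em Step 2: the graph of a pattern.} Let $G$ be the graph formed by the support of a pattern $\xi$. Every vertex of $G$ has degree at least two, because $A\xi$ is integral. By independence, the number of edges exceeds the number of vertices by at most $D_0$. Hence $\sum_i(\deg_G(i)-2)\le2D_0$. It follows that all degrees are at most $\Delta-1$, that $G$ has $O(r)$ edges, and that only $O(1)$ simple paths of any given length start at any given vertex.

Call $R$ {\em good} for $\xi$ if it meets every simple path in $G$ with $2\ell$ vertices. Such a path contains at least $\ell$ rows. So $R$ fails to be good with probability at most $O(r)(1-m/r)^\ell=o(1)$, uniformly in $\xi$.

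\smallskip
\noindent{\em Step 3: rounding.} Suppose $R$ is good for $\xi$. We claim that, if $x\in[0,1]^n$ has fractional part $\xi$ and agrees with $y^0$ on $V$, then $b=Ax$ lies in $M_A(\one)$.

Cut $G$ at the vertices of $R$. That is, divide its edges into {\em pieces}, the classes of the equivalence relation generated by sharing a vertex outside $R$. By Step 2, each piece has $O(\ell)$ edges. For each piece, consider the polytope of edge weights in $[0,1]$ that have the same weighted degrees as $\xi$ at its vertices outside $R$.

At an extreme point of this polytope, the fractional edges form disjoint odd cycles that avoid $R$, and they have weight $1/2$. This is the usual half-integrality argument \cite{Ba}. Namely, their incidence vectors on the vertices outside $R$ are independent, so there are at most as many fractional edges as there are such vertices touched by them. Each touched vertex outside $R$ has degree at least two in these edges. Counting incidences shows that they form disjoint cycles outside $R$. Independence makes the cycles odd, with loops allowed, and integrality of the degrees forces the weights $1/2$.

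Independently for each piece, replace $\xi$ by a random extreme point with the same expectation. This changes $x$ to a vector $x'$. The size and the color coordinates of $A(x'-x)$ have mean zero and variance $O(r\ell)$. Fix an outcome for which all are $O(\sqrt{r\ell})$. The vertex coordinates of $A(x'-x)$ vanish outside $R$ and are at most $\Delta-1$ in absolute value.

Odd cycles remain only in the symmetric case. Mark a vertex $i$ on each. Rounding alternately up and down around the cycle, starting and ending at $i$, changes $Ax'$ by $\pm(e_i,q)$, with either sign at our disposal. Here $q\in\frac12\Z^{D_0}$ has norm $O(\ell)$. Pair off marked vertices that have the same $q$. At most $O(\ell^{D_0})$ are left, and we pair each of them with its own vertex of $R$. Write each pair as $(i,j)$ with $b_i\ge b_j$. Round with the sign $+$ at $i$ and the sign $-$ at $j$, doing nothing at a vertex of $R$.

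In both cases we arrive at $y\in\{0,1\}^n$ that agrees with $y^0$ on $V$. Put
$$ b'\,=\,b+\sum_{{\rm pairs}\ (i,j)}(e_i-e_j,\,0). $$
The vertex coordinates of $b'-Ay$ vanish outside $R$ and are bounded by $\Delta$. Its size and color coordinates are $O(\sqrt{r\ell}+\ell^{D_0+1})$, since the contributions of two paired cycles cancel. So $b'-Ay$ is small, and $b'\in M_A(\one)$ by (\ref{reserve}). The pairs are disjoint and satisfy $b_i'>b_j'$. Applying Lemma \ref{lem:level} to each pair proves the claim.

\smallskip
\noindent{\em Step 4: counting.} Identify $V$ with its indicator vector, and apply Lemma \ref{lem:pattern} to $U-V$. Let $Ax$ be a point in the class of $\xi$, where $R$ is good for $\xi$ and ${\rm supp}(\xi)$ avoids $V$. The vector $f$ in (\ref{reduction}) agrees with $x$ on $V$. So Step 3 applies to $x-f+y^0$, and $Ax+Ay^0\in M_A(U)$. Therefore
$$ \#M_A(U)\,\ge\,\sum_{(\xi,S)}U^S, $$
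summed over patterns $\xi$ and independent sets $S\supseteq{\rm supp}(\xi)$ such that $R$ is good for $\xi$ and $S\cap V=\emptyset$. Without the last two conditions the sum is $\#Z_A^\LL(U)$, by Lemma \ref{lem:pattern}. For each fixed $(\xi,S)$ they hold with probability $1-o(1)$, uniformly, by Steps 1 and 2. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Suppose there is an infinite sequence of distinct models, each with $\eta_A(U)>\delta$ for some positive $U$. Each has $a\ge2$, since $A$ is an identity matrix for $a=1$. Let $r_1\ge r_2$ be the two largest numbers of states among the $a$ variables, and put $n_0=n/(r_1r_2)\ge2^{a-2}$. Number the groups so that the first contains a largest variable. If that variable is not single, then $r_1=r_2$. In either case $D'\le ar_2$ and $D+1\le ar_1$, so Proposition \ref{prop:general} gives
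$$ \delta\,<\,8a^3/n_0\,\le\,8(2+\log_2n_0)^3/n_0 . $$
Thus $n_0$ is bounded, and hence $r_1\to\infty$. If $r_2$ is bounded on a subsequence, then a further subsequence consists of one fixed model together with a growing single variable. This contradicts Proposition \ref{prop:one}. Otherwise $r_2\to\infty$. The two largest variables then eventually share no group with the others, and the others form a fixed model on a subsequence. This contradicts Proposition \ref{prop:two}.
\end{proof}

\section{Back to Marginal Likelihoods}

The formula of \cite[Theorem 3.2]{LSX} for the marginal likelihood has one summand for each point of $Z_A^\LL(U)$, and the summands that vanish are exactly those at the holes. Theorem \ref{thm:uniform} shows that, for large models and positive data, skipping them removes only a negligible fraction of the terms. It also sharpens the bounds of \cite[Theorem 3.5]{LSX}.

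\begin{cor}
Let $\delta>0$. For all but finitely many models, and for all positive data $U$, the number of monomials in the likelihood function satisfies
$$ (1-\delta)\sum_{S}{\rm index}(S)\,U^S\,\,\le\,\,\#M_A(U)\,\,\le\,\,\sum_{S}{\rm index}(S)\,U^S, $$
where $S$ runs over the independent sets of cells.
\end{cor}

For the models in Theorem \ref{thm:threshold}(1) we may take $\delta=0$. For $r\times r\times r$ tables with $r\ge40$, Theorem \ref{thm:rate} shows that the least valid $\delta$ lies between $c/r$ and $216/r$.

Two questions are not settled here. Theorem \ref{thm:threshold} does not classify all models, and it leaves small formats such as $4\times4\times4$ undecided. Also, the bounds in Theorem \ref{thm:rate} have different orders when the three longest sides are not comparable.

\end{document}
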